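\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\T{^\top}
\def\du#1#2{\langle #1,#2\rangle}
\def\Pr{\mathbb P}\def\Ex{\mathbb E}\def\R{\mathbb R}
\def\Ab{{\mathsf A}}\def\Bb{{\mathsf B}}\def\Cb{{\mathsf C}}\def\Eb{{\mathsf E}}
\def\Gb{{\mathsf G}}\def\Hb{{\mathsf H}}\def\Ib{{\mathsf I}}\def\Mb{{\mathsf M}}
\def\Nb{{\mathsf N}}\def\Ob{{\mathsf O}}\def\Pb{{\mathsf P}}\def\Qb{{\mathsf Q}}
\def\Tb{{\mathsf T}}\def\Wb{{\mathsf W}}\def\Xb{{\mathsf X}}\def\Yb{{\mathsf Y}}
\def\Zb{{\mathsf Z}}
\def\e{{\mathbf e}}\def\g{{\mathbf g}}\def\w{{\mathbf w}}\def\x{{\mathbf x}}
\def\y{{\mathbf y}}\def\z{{\mathbf z}}
\def\bb{{\mathbf b}}\def\uu{{\mathbf u}}\def\vv{{\mathbf v}}\def\oo{{\mathbf o}}
\def\COP{\mathcal{COP}}\def\SPN{\mathcal{SPN}}
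\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cE{\mathcal E}
\def\cI{\mathcal I}\def\cK{\mathcal K}\def\cN{\mathcal N}\def\cP{\mathcal P}
\def\cS{\mathcal S}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}\DeclareMathOperator{\vol}{vol}

\title{The solid angle of the copositive cone\\
and the threshold $n^{5/11}$ for nontrivial Gaussian instances\\
of sparse standard quadratic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Standard Quadratic optimization Problem (StQP) restricted to at most $\rho$ nonzero variables is called nontrivial if the restriction removes all optimal solutions. Known generators produce two kinds of nontrivial instances, according to whether the doubly nonnegative (DNN) relaxation of the underlying StQP is exact. The inexact kind comes from exceptional copositive matrices. We determine what is typical under the standard Gaussian measure on symmetric $n\times n$ matrices, as $n\to\infty$.

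First, the copositive cone has measure $\exp(-(\frac12+o(1))n^{3/2}\log n)$, while its non-exceptional part has measure $\exp(-\Theta(n^2))$. Thus almost all copositive matrices are exceptional. Almost all of them even lie outside Parrilo's hierarchy at any level $o(\log n)$.

Second, we condition a Gaussian instance on being nontrivial and find a threshold at $\rho=n^{5/11+o(1)}$. Fix $\varepsilon>0$. For $\rho\le n^{5/11-\varepsilon}$, the DNN relaxation of the underlying StQP is exact with probability tending to one. For $n^{5/11+\varepsilon}\le\rho\le(1-\varepsilon)n$, with probability tending to one it is inexact, and both sparse DNN bounds of Bomze, Peng, Qiu and Y{\i}ld{\i}r{\i}m lie strictly below the optimal value of the problem without any sparsity constraint.
\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Copositive cone, solid angle, cardinality constraint, doubly nonnegative relaxation, random instances

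\noindent\textbf{AMS Subject Classification:} 90C20, 90C22, 15B48, 60B20}

\section{The question --- introduction and motivation}

For a symmetric matrix $\Qb$ of order $n$, the sparse Standard Quadratic optimization Problem is
\[
\ell_\rho(\Qb):=\min\{\x\T\Qb\x:\x\in F_n,\ \|\x\|_0\le\rho\},\qquad
F_n:=\{\x\in\R^n_+:\e\T\x=1\}.
\]
Here $\e$ is the all-ones vector, and $\rho=n$ gives the ordinary StQP. With $\Eb=\e\e\T$, the doubly nonnegative (DNN) bound for the latter is
\[
\mu(\Qb):=\min\{\du\Qb\Xb:\du\Eb\Xb=1,\ \Xb\succeq\Ob,\ \Xb\ge\Ob\}.
\]
The matrix $\Qb-\ell_n(\Qb)\Eb$ belongs to the copositive cone $\COP_n$. We have $\mu(\Qb)=\ell_n(\Qb)$ precisely when it also belongs to $\SPN_n$, the cone of sums of a positive semidefinite and a nonnegative matrix~\cite{GY}. Matrices in $\COP_n\setminus\SPN_n$ are called \emph{exceptional}.

Bomze, Peng, Qiu and Y{\i}ld{\i}r{\i}m~\cite{BPQY} derived two DNN bounds for the sparse problem. We denote them by $\nu_1$ and $\nu_2$; they satisfy
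\begin{equation}\label{chain}
\mu(\Qb)\le\nu_2(\Qb)\le\nu_1(\Qb)\le\ell_\rho(\Qb).
\end{equation}
They tested these bounds on \emph{nontrivial} instances, those with $\ell_\rho(\Qb)>\ell_n(\Qb)$. The bounds were often tight when $\mu(\Qb)=\ell_n(\Qb)$. They were much weaker on instances in which an exceptional matrix had been planted.

It is natural to ask which of these experiences is representative. Exceptional matrices are usually obtained by careful construction, so one might suspect that they are rare. We examine this under the standard Gaussian measure for the trace inner product, which favours no direction in the space of instances. The measure of a cone is then its normalized solid angle. Conditioning on nontriviality gives the output of the generator that rejects the trivial instances and nothing else.

\subsection{Related work and contributions}

Exceptional matrices exist exactly for $n\ge5$, the first example being the Horn matrix~\cite{Dia,HN}; see~\cite{GY,SZ} for recent constructions. Building on Blekherman's methods~\cite{Ble}, Klep, \v Strekelj and Zalar~\cite{KSZ} showed that, after suitable truncation, all cones between the completely positive and the copositive cone have volume radii of the same order. This compares volumes up to a factor $e^{O(n^2)}$, so it does not decide whether most copositive matrices are exceptional. The exponential rate for the solid angle of the positive semidefinite cone was found by Dean and Majumdar~\cite{DM}.

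Random StQPs with independent entries tend to have very sparse solutions~\cite{CP,CPZ,CPi}. In the Gaussian model, Chen proved that the minimizer is a vertex with probability tending to one~\cite{Chen1}, and that the DNN relaxation is exact with probability $1-O(n^{-3}\log^2n)$~\cite{Chen2}. We borrow from~\cite{Chen2} the decomposition along the graph of negative entries. For growing $\rho$, nontrivial instances are far rarer than these failure probabilities, so those theorems do not describe them.

Our results, all for the Gaussian measure and $n\to\infty$, are the following.
\begin{itemize}
\item[(i)] The measure of $\COP_n$ is $\exp(-(\frac12+o(1))n^{3/2}\log n)$ (Theorem~\ref{thm:cop}).
\item[(ii)] The measure of $\SPN_n$ is $\exp(-\Theta(n^2))$, and that of Parrilo's cone of level $o(\log n)$ is $\exp(-n^{2-o(1)})$ (Theorem~\ref{thm:spn}). These cones therefore contain a vanishing fraction of $\COP_n$.
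\item[(iii)] If $\log n\ll\rho<n$, an instance is nontrivial with probability $3^{-(1+o(1))\rho^2/4}$ (Theorem~\ref{thm:rate}).
\item[(iv)] Fix $\varepsilon>0$ and condition on nontriviality. With probability tending to one,
\begin{align*}
\mu(\Qb)&=\ell_n(\Qb)&&\text{if }1\le\rho\le n^{5/11-\varepsilon}&&\text{(Theorem~\ref{thm:below}),}\\
\nu_1(\Qb)&<\ell_n(\Qb)&&\text{if }n^{5/11+\varepsilon}\le\rho\le(1-\varepsilon)n&&\text{(Theorem~\ref{thm:above}).}
\end{align*}
\end{itemize}

The exponent has the following informal explanation. For $\rho$ near the threshold, the conditioning moves the optimal value to $-t$ with $t^2\approx2\log(n/\rho)$. The first exceptional submatrices of $\Qb+t\Eb$ to appear have order six. They consist of an index with a small diagonal entry, joined by negative entries to five others, with a Schur complement close to the Horn matrix. There are about $n^6e^{-11t^2/2}=\rho^{11}/n^5$ of them.

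\subsection{Notation, tools and organisation}

Throughout, $\Qb$ has density proportional to $\exp(-\|\Qb\|_F^2/2)$ on the space $\cS^n$ of symmetric matrices. Its entries are independent up to symmetry, with $Q_{ii}\sim N(0,1)$ and $Q_{ij}\sim N(0,\frac12)$. For $s\ge0$,
\[
\Pr(Q_{ii}\le-s)\le e^{-s^2/2},\qquad \Pr(Q_{ij}\le-s)\le e^{-s^2}\quad(i\ne j),
\]
and both bounds are sharp up to a factor $O(1+s)$. We write $L=\log n$, $a_\pm=\max\{\pm a,0\}$, and $\|\cdot\|$ for the Euclidean or operator norm. The abbreviation w.h.p.\ means with probability tending to one. Estimates are for large $n$ and are uniform over the stated parameter ranges. Constants $c,C>0$ may depend on the fixed numbers $\varepsilon,\delta$.

We use the following standard facts.
\begin{enumerate}[label=(T\arabic*)]
\item\label{T:dist} If $\cK\subseteq\cS^n$ is closed and the Frobenius distance from $\Qb$ to $\cK$ is at least $\Delta$ with probability at least $\frac12$, then $\Pr(\Qb\in\cK)\le e^{-\Delta^2/2}$. This is Gaussian concentration about the median~\cite{BLM}.
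\item\label{T:harris} Increasing events of independent variables are positively correlated (Harris's inequality~\cite{BLM}). Note that copositivity is increasing in the entries.
\item\label{T:prek} If $\cK$ is convex of positive measure and $\bar\Qb=\Ex[\Qb\mid\Qb\in\cK]$, then for every $\Zb$,
\[
\frac{\Pr(\Qb+\Zb\in\cK)}{\Pr(\Qb\in\cK)}
=e^{-\|\Zb\|_F^2/2}\,\Ex[e^{\du\Zb\Qb}\mid\Qb\in\cK]\le e^{\du\Zb{\bar\Qb}},
\]
because the left side is log-concave in $\Zb$~\cite{Pre}.
\item\label{T:graph} If $\Ab$ is the adjacency matrix of the random graph $G(N,p)$ and $Np\ge\log N$, then w.h.p.\ $\|\Ab-p\Eb\|\le C\sqrt{Np}$~\cite[Theorem~5.2]{LR}.
\item\label{T:psd} A Gaussian matrix of order $m$ is positive definite with probability $p_m=3^{-(1+o(1))m^2/4}$; see~\cite{DM}, and~\cite{BG} for the underlying large deviation theory.
\end{enumerate}

Section~\ref{sec:angle} treats the solid angles. Section~\ref{sec:rare} analyses the event that the optimal support has a given size. Sections~\ref{sec:below} and~\ref{sec:above} prove the two sides of the threshold, and Section~\ref{sec:end} discusses what remains open.

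\section{The copositive cone and its tractable inner approximations}\label{sec:angle}

In this section, we bound the solid angle of a cone through its distance from a Gaussian point, as in conic integral geometry~\cite{ALMT}. If $\Xb\neq\Ob$ lies in the dual cone of $\cK$, the distance from $\Qb$ to $\cK$ is at least $-\du\Qb\Xb/\|\Xb\|_F$.

\subsection{The solid angle of the copositive cone}

The lower bound below uses a Gaussian comparison familiar from nonnegative principal component analysis~\cite{MR}. An explicit completely positive matrix gives the matching upper bound.

\begin{theorem}\label{thm:cop}
$\Pr(\Qb\in\COP_n)=\exp\big(-(\tfrac12+o(1))\,n^{3/2}\log n\big)$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Put $\beta=n^{-1/4}\sqrt{L/2}$ and
\[
f(\Qb)=\max\{-\x\T\Qb\x-\beta(\e\T\x)^2:\x\ge\oo,\ \|\x\|=1\}.
\]
Unit vectors satisfy $\|\x\x\T-\y\y\T\|_F^2\le2\|\x-\y\|^2$. By the Sudakov--Fernique inequality for processes with equal means~\cite[Theorem~2.2.3]{AT}, replacing $-\x\T\Qb\x$ by $\sqrt2\,\g\T\x$, with $\g$ standard normal, does not decrease $\Ex f$. Now $\g\T\x\le\sqrt L\,\e\T\x+\|(\g-\sqrt L\e)_+\|$ and $\Ex(g_1-\sqrt L)_+^2\le1/(2\sqrt n)$. Hence
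\[
\Ex f\le\max_{s\in\R}\{\sqrt{2L}\,s-\beta s^2\}+n^{1/4}=L/(2\beta)+n^{1/4}.
\]
Let $\alpha=L/(2\beta)+n^{1/4}+2$ and $\Zb=\alpha\Ib+\beta\Eb$. Then $\|\Zb\|_F^2=n\alpha^2+2n\alpha\beta+n^2\beta^2\sim n^{3/2}L$. The function $f$ is $1$-Lipschitz, so its variance is at most one. By Chebyshev's inequality, with probability at least $\frac12$ we have both $f(\Qb)\le\alpha$ and $\du\Qb\Zb\le2\|\Zb\|_F$. The first condition says that $\Qb+\Zb\in\COP_n$. Translating the Gaussian density,
\[
\Pr(\Qb\in\COP_n)=\Ex\big[\mathbf 1_{\Qb+\Zb\in\COP_n}\,e^{-\du\Qb\Zb-\|\Zb\|_F^2/2}\big]
\ge\tfrac12e^{-2\|\Zb\|_F-\|\Zb\|_F^2/2}.
\]

\emph{Upper bound.} Let $d=\sqrt nL$ and $p=d/n$. Define $s$ by $\Pr(Q_{12}<-s)=p$, so that $s^2\sim L/2$. Let $\Ab$ be the adjacency matrix of the pairs $i\ne j$ with $Q_{ij}<-s$. With $a=dn^{-1/4}$, the matrix
\[
\Xb=(a\Ib+\Ab)^2=a^2\Ib+2a\Ab+\Ab^2
\]
is completely positive. By~\ref{T:graph}, w.h.p.
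\[
\|\Ab^2-p^2n\Eb\|_F=O(d^{3/2}+d\sqrt n)=o(d^2),\qquad \|a\Ab\|_F=O(a\sqrt{nd})=o(d^2).
\]
The matrices $a^2\Ib$ and $p^2n\Eb$ both have norm $d^2$, and their inner product is $o(d^4)$. So $\|\Xb\|_F\sim\sqrt2\,d^2$. Moreover, w.h.p.
\[
-\du\Qb{2a\Ab}\ge2as\,\e\T\Ab\e\sim2s\,n^{3/4}d^2 .
\]
The other two terms of $\du\Qb\Xb$ have second moment $O(d^4)$ and are therefore negligible. This is clear for $a^2\tr\Qb$. For $\du\Qb{\Ab^2}=\sum Q_{ij}A_{il}A_{lj}$, consider two summands with indices $(i,j,l)$ and $(i',j',l')$. Their product has mean zero unless $\{i,j\}=\{i',j'\}$ or the two triples span the same triangle. Since $(\Ab^2)_{ij}$ is independent of $Q_{ij}$, the first case contributes $O(\Ex\|\Ab^2\|_F^2)=O(d^4+nd^2)$. The second contributes $O(n^3p^2)=O(nd^2)$.

Thus w.h.p.\ the squared distance from $\Qb$ to $\COP_n$ is at least $(2-o(1))s^2n^{3/2}\sim n^{3/2}L$. Apply~\ref{T:dist}.
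\end{proof}

\subsection{SPN matrices and sums of squares}

Parrilo's cone $\cK_n^{(r)}$ consists of the matrices $\Mb$ for which $(\sum_iu_i^2)^r\sum_{i,j}M_{ij}u_i^2u_j^2$ is a sum of squares. It satisfies $\SPN_n=\cK^{(0)}_n\subseteq\cK_n^{(r)}\subseteq\COP_n$~\cite{Par}.

A \emph{clique pseudo-expectation} of degree $D$ for a graph is a linear functional $\tilde\Ex$ on polynomials of degree at most $D$ in $u_1,\dots,u_n$ with three properties: $\tilde\Ex1=1$; it is nonnegative on squares; and it vanishes on multiples of $u_i^2-u_i$ and, for non-edges $ij$, of $u_iu_j$. Barak et al.~\cite{BHK} proved that, for $D=o(\log n)$, the graph $G(n,\frac12)$ w.h.p.\ has one with $\tilde\Ex\sum_iu_i\ge n^{1/2-o(1)}$.

\begin{theorem}\label{thm:spn}
We have $\Pr(\Qb\in\SPN_n)=\exp(-\Theta(n^2))$. If $r=o(\log n)$, then $\Pr(\Qb\in\cK_n^{(r)})=\exp(-n^{2-o(1)})$. Both estimates also hold conditionally on $\Qb\in\COP_n$.
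\end{theorem}

\begin{proof}
The last assertion follows from the others and Theorem~\ref{thm:cop}. The nonnegative matrices have measure $2^{-n(n+1)/2}$, which gives the lower bounds.

The pairs with $Q_{ij}<0$ form a graph $G(n,\frac12)$, with adjacency matrix $\Ab$. By~\ref{T:graph}, w.h.p.\ $\Xb=C\sqrt n\,\Ib+\Ab$ is doubly nonnegative, with $-\du\Qb\Xb\ge cn^2$ and $\|\Xb\|_F=O(n)$. Now~\ref{T:dist} gives the bound for $\SPN_n$.

Next take $\tilde\Ex$ as in~\cite{BHK}, of degree $2r+4$ and depending only on $\Ab$. Let $q=\sum_iu_i^2$. By Cauchy--Schwarz, the ratios $\tilde\Ex q^{j+1}/\tilde\Ex q^j$ are nondecreasing for $0\le j\le r$. Hence $\tilde\Ex'f=\tilde\Ex[q^rf]/\tilde\Ex q^r$ is a clique pseudo-expectation of degree four, and $\Xb=\tilde\Ex'\uu\uu\T$ has trace at least $n^{1/2-o(1)}$. The matrix $\Xb$ is nonnegative, vanishes on non-edges, and lies in the dual cone of $\cK_n^{(r)}$.

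We claim that $\|\Xb\|_F=O(L^2)$. Let $\Bb=2\Ab+2\Ib-\Eb$, which equals $1$ on the edges and the diagonal, and $-1$ elsewhere. Hoeffding's inequality, a net of the unit sphere and a union bound show that w.h.p.\ $\|\Bb_{UU}\|\le C\sqrt{|U|L}$ for all index sets $U$. If $\Yb$ is the second-moment matrix of any clique pseudo-expectation of degree two, then
\[
(\tr\Yb_{UU})^2\le\e\T\Yb_{UU}\e=\du{\Bb_{UU}}{\Yb_{UU}}\le C\sqrt{|U|L}\,\tr\Yb_{UU}.
\]
So the $j$th largest diagonal entry of $\Yb$ is at most $C\sqrt{L/j}$, and $\sum_jY_{jj}^2=O(L^2)$. Apply this to $\tilde\Ex'$ and, when $X_{ii}>0$, to $f\mapsto\tilde\Ex'[u_i^2f]/X_{ii}$. We obtain $\sum_iX_{ii}^2=O(L^2)$ and $\sum_jX_{ij}^2=O(L^2)X_{ii}^2$, which proves the claim.

Given $\Ab$, the variable $-\du\Qb\Xb=\sum_{i\ne j}|Q_{ij}|X_{ij}-\sum_iQ_{ii}X_{ii}$ has variance $O(L^4)$ and mean at least $\pi^{-1/2}((\tr\Xb)^2-\tr\Xb)$. Thus w.h.p.\ the distance from $\Qb$ to $\cK_n^{(r)}$ is at least $n^{1-o(1)}$, and~\ref{T:dist} applies.
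\end{proof}

\section{How rare are nontrivial instances?}\label{sec:rare}

In this section, we split the event that a given set is the optimal support into a condition on that face and a condition on the remaining entries.

Almost surely, the objective is a nonsingular form on the tangent space of every face of $F_n$, and different faces have different stationary values (cf.~\cite[Section~4]{Chen2}). Hence the StQP has a unique minimizer, and the objective is strictly convex on its face. Let $\sigma$ be the size of its support. The instance is nontrivial exactly when $\sigma>\rho$.

Fix $2\le k\le n$, and put $S=\{1,\dots,k\}$ and $R=\{k+1,\dots,n\}$. Let $\cP$ be the event that $\Qb_{SS}$ is positive definite on $\e^\perp$. By orthogonal invariance, $\Pr(\cP)=p_{k-1}$. Let $\cI\subseteq\cP$ be the event that, in addition, the minimizer $\x\in\R^S$ of $\Qb_{SS}$ on the hyperplane $\e\T\x=1$ is positive. On $\cI$ define
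\[
t=-\x\T\Qb_{SS}\x,\qquad \Mb=\Qb+t\Eb,\qquad \kappa=\|\x\|^{-2}\in[1,k],\qquad \w=\e-\kappa\x\in\x^\perp .
\]
Then $\Mb_{SS}\succeq\Ob$ and $\Mb_{SS}\x=\oo$. Up to a null set, $S$ is the optimal support exactly on $\cC=\cI\cap\{\Mb\in\COP_n\}$, and there $\ell_n(\Qb)=-t$. We write
\[
\Pr_k=\Pr(\,\cdot\mid\cC),\qquad h=\Pr(\cC\mid\Qb_{SS}).
\]
By symmetry, $\Pr(\sigma=k)=\binom nk\Pr(\cC)$, and $\Pr_k$ agrees with $\Pr(\,\cdot\mid\sigma=k)$ on permutation-invariant events.

\subsection{The optimal face}

Let $\cN(t_0)\subseteq\cI$ be the event that $t_0\le t\le t_0+1$, $x_1\ge1-1/L$ and $\Mb_{SS}\succeq t\w\w\T$. The next lemma rests on a change of variables of Kac--Rice type.

\begin{lemma}\label{lem:face}
There are numbers $W_k\ge p_{k-1}e^{-O(kL)}$ such that, for $2\le t_0\le2\sqrt L$,
\[
\Pr(\cI,\ t\ge t_0)\le W_k\,e^{-kt_0^2+O(k+L)},\qquad
\Pr(\cN(t_0))\ge W_k\,e^{-kt_0^2-O(k\sqrt L)}.
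\]
\end{lemma}

\begin{proof}
Regard $\Mb_{SS}$ as a positive definite form $\Mb'$ on $\x^\perp$. The triples $(\x,t,\Mb')$ parametrize $\cI$. To find the Jacobian, split $\R^S$ into the line spanned by $\e$ and $\e^\perp$. This splits $\Qb_{SS}$ into a scalar $a$, a vector $\bb\in\e^\perp$ and a form $\Cb$ on $\e^\perp$. Writing $\x=\e/k+\z$, optimality gives
\[
\bb=-\sqrt k\,\Cb\z,\qquad a=k(\z\T\Cb\z-t).
\]
For fixed $\Cb$, the map $(\z,t)\mapsto(\bb,a)$ has Jacobian $k^{(k+1)/2}\det\Cb$. The form $\Cb$ is the pullback of $\Mb'$ under the orthogonal projection $\e^\perp\to\x^\perp$, whose determinant is $\sqrt{\kappa/k}$. So $\det\Cb=(\kappa/k)\det\Mb'$ and $d\Cb=(\kappa/k)^{k/2}d\Mb'$. Finally, $\w$ is the projection of $\e$ on $\x^\perp$ and $\|\w\|^2=k-\kappa$, so
\[
\|\Qb_{SS}\|_F^2=\|\Mb'-t\w\w\T\|_F^2+t^2\kappa(2k-\kappa).
\]
Consequently, every event $\cE\subseteq\cI$ determined by $\Qb_{SS}$ has probability
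\begin{equation}\label{KR}
c_k\int_{F_k}\int_\R\kappa^{k/2+1}e^{-t^2\kappa(2k-\kappa)/2}\;
\Ex\big[\det\Mb'\cdot\mathbf 1_{\Mb'\succ\Ob}\mathbf 1_\cE\big]\,dt\,d\x .
\end{equation}
Here $c_k=(2k)^{-1/2}\pi^{-k/2}$, and $\Mb'=\Gb+t\w\w\T$ with $\Gb$ a standard Gaussian symmetric form on $\x^\perp$.

Let $D_m=\Ex[\det\Gb\cdot\mathbf 1_{\Gb\succ\Ob}]$ in order $m$, with $D_0=1$. We need two estimates:
\begin{equation}\label{Dm}
D_m\ge p_m\,m^{-m}e^{-O(\sqrt m)},\qquad D_{m+1}\ge e^{-O(m+1)}D_m .
\end{equation}
For the first, translation by $\Ib/m$ gives $D_m\ge m^{-m}\Ex[\mathbf 1_{\Gb\succ\Ob}\,e^{-\tr\Gb/m-1}]$. Now $\tr\Gb\le\sqrt m\|\Gb\|_F$. The norm $\|\Gb\|_F$ is independent of the event $\Gb\succ\Ob$, and is at most $2m$ with probability at least $\frac12$. For the second, the eigenvalue density~\cite{Meh} gives
\[
D_m=\frac1{\gamma_m}\int_{\R^m_+}\prod_i\lambda_ie^{-\lambda_i^2/2}\prod_{i<j}|\lambda_i-\lambda_j|\,d\lambda,\qquad
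\gamma_m=(2\pi)^{m/2}\prod_{j=1}^m\frac{\Gamma(1+j/2)}{\Gamma(3/2)} .
\]
For $m\ge1$, restrict the last variable in $D_{m+1}$ to $[\sqrt m,2\sqrt m]$. On this interval $\log|\lambda-\lambda_i|$ has mean at least $\log(\sqrt m/(2e))$. By Jensen's inequality, the last variable contributes a factor of at least $e^{-2m}(\sqrt m/(2e))^m$. Since $\gamma_{m+1}/\gamma_m\le C^mm^{m/2}$, this proves~\eqref{Dm}.

Set $W_k=c_k\vol(F_k)D_{k-1}$. As $\vol(F_k)=\sqrt k/(k-1)!$, we have $W_k\ge p_{k-1}e^{-O(kL)}$.

For the upper bound, note that $\kappa(2k-\kappa)\ge2k-1+(\kappa-1)(k-1)$ and $\log\kappa\le\kappa-1$. For $t\ge2$, the factor in front of the expectation in~\eqref{KR} is therefore at most $e^{-(k-1/2)t^2}$. Choose an orthonormal basis of $\x^\perp$ in which $\w$ is a multiple of the first vector. By Fischer's determinant inequality, the expectation is at most $(1+tk)D_{k-2}$. Now integrate and use~\eqref{Dm}.

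For the lower bound, the set $\{x_1\ge1-1/L\}$ is a fraction $L^{1-k}$ of $F_k$, and $\kappa\le1+3/L$ on it. If $\Gb\succ\Ob$, then $\Mb'\succeq t\w\w\T$ and $\det\Mb'\ge\det\Gb$. So~\eqref{KR} is at least $W_kL^{1-k}\exp(-k(1+3/L)(t_0+1)^2)$.
\end{proof}

\subsection{Completing the face to a copositive matrix}

We now condition on a block $\Qb_{SS}$ in $\cI$. Call $i\in R$ \emph{critical} if
\[
M_{ii}\le1+\sum_{j\in R\setminus\{i\}}(M_{ij})_- .
\]
Call a pair $i\ne j$ \emph{tight} if $M_{ij}<0$ and $\min\{M_{ii},M_{jj}\}\le2|M_{ij}|$. Put
\[
\zeta=ne^{-t^2},\qquad \omega=e^{1+t-t^2/2}.
\]

\begin{lemma}\label{lem:moment}
Suppose that $t\ge\sqrt L$. Fix $i\in R$ and $m\geq0$ distinct off-diagonal positions outside $S\times S$. The probability that $i$ is critical and $\Mb$ is negative in these positions is at most $\omega e^{-mt^2}$. A given pair in $R$ is tight with probability at most $\omega e^{-t^2}$.
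\end{lemma}

\begin{proof}
We have $\Ex e^{-tM_{ii}}=e^{-t^2/2}$. For an off-diagonal entry and $\theta\le2t$,
\[
\Ex\big[e^{\theta(M_{ij})_-}\mathbf 1_{M_{ij}<0}\big]=\pi^{-1/2}\int_0^\infty e^{\theta s-(t+s)^2}ds\le\tfrac12e^{-t^2}.
\]
Bound the indicator of criticality by $\exp(t[1+\sum_j(M_{ij})_--M_{ii}])$ and use independence. The positions that are not prescribed contribute at most $(1+e^{-t^2})^n\le e$. For tightness, use $\exp(t[2(M_{ij})_--M_{ii}])$ for each of the two endpoints.
\end{proof}

\begin{lemma}\label{lem:complete}
(i) If $t\ge\sqrt L$, then $h\ge\exp(-2k\zeta-2n\omega)$. (ii) On $\cN(0.9\sqrt L)$ we have $h\ge\exp(-n^{0.996})$.
\end{lemma}

\begin{proof}
By~\ref{T:harris}, increasing events with failure probabilities $q_i\le\frac12$ hold simultaneously with probability at least $\exp(-2\sum_iq_i)$.

(i) Require that $\Mb_{SR}\ge\Ob$ and that no index is critical. Then $\Mb_{RR}$ is the sum of a diagonally dominant and a nonnegative matrix, so $\Mb\in\SPN_n$. Apply Lemma~\ref{lem:moment}.

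(ii) Obtain $\tilde\Qb$ from $\Qb$ by deleting index $1$ and replacing the block on $S\setminus\{1\}$ by zero. Require $Q_{1j}\ge-0.5\sqrt L$ and $Q_{jj}\ge-0.1\sqrt L$ for $j\in R$, and
\begin{equation}\label{local}
\sum_{i<j\text{ in }U}(\tilde Q_{ij})_-^2\le1.01(|U|-1)L\qquad\text{whenever }2\le|U|\le200 .
\end{equation}
These conditions are increasing. Their failure probabilities sum to at most $n^{0.75}+n^{0.995}+n^{0.99+o(1)}$, by the chi-square tail for~\eqref{local}. It remains to deduce that $\Mb$ is copositive.

Let $\Nb$ have zero diagonal and off-diagonal entries $(\tilde Q_{ij})_-/\sqrt L$. Let $\y$ be a probability vector with at most $200$ positive entries, listed for the moment as $y_1\ge y_2\ge\cdots$. Put $r_j^2=\sum_{i<j}N_{ij}^2$. Summation by parts and~\eqref{local} give $\sum_{j\ge2}y_jr_j^2\le1.01(1-y_1)$. Since $\|\y\|^2\le y_1$, Cauchy--Schwarz yields
\[
\y\T\Nb\y\le2\|\y\|\sum_{j\ge2}y_jr_j\le2\sqrt{1.01\,y_1}\,(1-y_1)\le0.775 .
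\]
For a general probability vector $\y$, the empirical distribution $\hat\y$ of $200$ independent samples satisfies $\Ex\hat\y\T\Nb\hat\y=0.995\,\y\T\Nb\y$. Hence $\y\T\Nb\y\le0.78$, and $\tilde\Qb+0.88\sqrt L\,\Eb$ is copositive.

Return to the original indices. Let $\y\in\R^n_+$ have mass $a$ on $S\setminus\{1\}$ and mass $b$ on $R$. The entries of $\Mb_{SR}$ are at least $0.4\sqrt L$ in row $1$, and at least $-0.11\sqrt L$ elsewhere. If $y_1\ge a$, the blocks $SS$, $SR$ and $RR$ all contribute nonnegatively to $\y\T\Mb\y$. Suppose that $y_1<a$. As $w_1\ge-2/L$ and $w_i\ge1-2/L$ for $i\ne1$, we get $\y_S\T\Mb_{SS}\y_S\ge t(\w\T\y_S)^2\ge t(1-8/L)a^2$. Dropping the terms between $1$ and $R$, we find
\[
\y\T\Mb\y\ge(t-0.88\sqrt L)(a+b)^2-8ta^2/L\ge0.\qedhere
\]
\end{proof}

\subsection{The probability of nontriviality}

Lemmas~\ref{lem:face} and~\ref{lem:complete}(i) with $t_0=2\sqrt L$ give $\Pr(\cC)\ge p_{k-1}e^{-O(kL)}$. Since $\cC\subseteq\cP$, every event $\cE$ satisfies
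\begin{equation}\label{transfer}
\Pr_k(\cE)\le e^{O(kL)}\,\Pr(\cE\mid\cP).
\end{equation}
If $\cE$ depends only on $\Qb_{RR}$, the conditioning on the right can be dropped.

\begin{theorem}\label{thm:rate}
Let $1\le\rho<n$. For every fixed $\varepsilon>0$, conditionally on $\sigma>\rho$, w.h.p.\ $\sigma\le(1+\varepsilon)\rho+\log^2n$. If $\rho/\log n\to\infty$, then $\Pr(\sigma>\rho)=3^{-(1+o(1))\rho^2/4}$.
\end{theorem}

\begin{proof}
We have shown that $\log\Pr(\sigma=k)=\log p_{k-1}+O(kL)$. For $k>(1+\varepsilon)\rho+L^2$, fact~\ref{T:psd} gives $\Pr(\sigma=k)\le e^{-ck^2}\Pr(\sigma=\rho+1)$. Both claims follow by summing over $k$.
\end{proof}

\section{Exactness below the threshold}\label{sec:below}

In this section, we construct an SPN decomposition of $\Mb$. We first show that exceptional blocks of order five need a special pattern of negative entries. The \emph{negative graph} of a matrix has an edge for each negative off-diagonal entry.

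\begin{lemma}\label{lem:five}
The negative graph of an exceptional matrix $\Mb$ of order five contains a $5$-cycle, or a path on five vertices with two disjoint tight edges.
\end{lemma}

\begin{proof}
A zero diagonal entry would force a nonnegative row, and $\COP_4=\SPN_4$. So the diagonal is positive. Some extreme doubly nonnegative matrix $\Xb$ has $\du\Mb\Xb<0$. In order five, such an extreme matrix has rank one, or its nonzero off-diagonal entries form a $5$-cycle~\cite{BAD,HL}. Rank one is excluded by copositivity. Label the cycle $1,\dots,5$. If $\Mb$ is negative on all its edges, we are done, so assume $M_{15}\ge0$.

For $i\le4$, define $\theta_i\in[0,\pi/2]$ by $\cos\theta_i=(M_{i,i+1})_-/\sqrt{M_{ii}M_{i+1,i+1}}$. Suppose that $\sum_i\theta_i\ge\pi/2$. Choose $0=\phi_1\le\dots\le\phi_5=\pi/2$ with $\phi_{i+1}-\phi_i\le\theta_i$. Let $\Pb$ be the Gram matrix of the vectors $(-1)^i\sqrt{M_{ii}}(\cos\phi_i,\sin\phi_i)$. Then $\Pb\le\Mb$ on the support of $\Xb$, so $\du\Mb\Xb\ge\du\Pb\Xb\ge0$, a contradiction.

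Hence $\sum_i\theta_i<\pi/2$. All four entries $M_{i,i+1}$ are negative, and at least three have $\theta_i<\pi/4$. These three edges are tight, and two of them are disjoint.
\end{proof}

Negative entries between $S$ and $R$ will be absorbed by the diagonal of $\Mb_{SS}$. Call $i\in S$ \emph{regular} if $M_{ii}\ge4L$ and $M_{il}\ge-M_{ii}$ for all $l\in S$.

\begin{lemma}\label{lem:regular}
Under $\Pr_k$, w.h.p.\ either $t<0$ or at most $n^{1/11}$ indices of $S$ are irregular.
\end{lemma}

\begin{proof}
We may assume $k>n^{1/11}$. By orthogonal invariance, $\Ex[\Qb_{SS}\mid\cP]=a(\Ib-\Eb/k)$ for some $a$. Apply~\ref{T:prek} with $\Zb=2\sqrt k(\Ib-\Eb/k)$. The smallest eigenvalue of $\Qb_{SS}$ is w.h.p.\ $-(1+o(1))\sqrt{2k}$, so $\frac12\le p_{k-1}\exp(2ak^{3/2})$. By~\ref{T:psd}, $a\ge c\sqrt k$.

If $t\ge0$ and $i$ is irregular, then $Q_{ii}<a/2$ or some $Q_{il}<-a/2$. In either case an entry of row $i$ lies at least $a/4$ below its conditional mean. Let $m=\lceil L^2\rceil$. If there are $2m$ irregular indices, there are $m$ such entries in the upper triangle. Chernoff's bound for their sum, using~\ref{T:prek}, shows that this has probability at most $k^{2m}e^{-ma^2/32}\le e^{-ckL^2}$ given $\cP$. Now apply~\eqref{transfer}.
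\end{proof}

\begin{theorem}\label{thm:below}
Fix $\varepsilon>0$ and let $1\le\rho\le n^{5/11-\varepsilon}$. Conditionally on $\ell_\rho(\Qb)>\ell_n(\Qb)$, w.h.p.\ $\mu(\Qb)=\ell_n(\Qb)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:rate}, after halving $\varepsilon$ it suffices to show that w.h.p.\ $\Mb\in\SPN_n$ under $\Pr_k$, for $2\le k\le n^{5/11-\varepsilon}$.

Let $t_0=\sqrt{(12/11+\varepsilon)L}$. On $\cC\cap\{t\le t_0\}$, all diagonal entries of $\Qb_{RR}$ are at least $-t_0$. The latter event has probability at most $\exp(-n^{5/11-\varepsilon/2-o(1)})$. By~\eqref{transfer}, w.h.p.\ $t>t_0$. With Lemma~\ref{lem:regular}, we may therefore fix $\Qb_{SS}$ with at most $n^{1/11}$ irregular indices and
\[
\zeta\le n^{-1/11-\varepsilon},\qquad\omega\le n^{-6/11}.
\]
Let $\Gamma$ be the negative graph of $\Mb_{RR}$, and let $J=\{j\in R:M_{ij}<0\text{ for some }i\in S\}$. Consider the following events. Their probabilities given $\Qb_{SS}$, without conditioning on copositivity, are bounded by Lemma~\ref{lem:moment}, Gaussian tails and union bounds.
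\begin{center}
\begin{tabular}{llc}
&Event&Probability\\\hline
(a)&$\Gamma$ contains a configuration of Lemma~\ref{lem:five}&$O(\zeta^5+n\zeta^4\omega^2)$\\
(b)&a component of $\Gamma$ of size at least six has a critical index&$O(n\zeta^5\omega)$\\
(c)&a component of $\Gamma$ that meets $J$ has a critical index&$O(k\zeta\omega)$\\
(d)&$M_{ij}<0$ for an irregular $i\in S$ and some $j\in R$&$O(n^{1/11}\zeta)$\\
(e)&$M_{ij}+M_{lj}<0$ for distinct $i,l\in S$ and some $j\in R$&$O(k^2\zeta^2/n)$\\
(f)&$M_{jj'}<1$ for distinct $j,j'\in J$&$O(k^2\zeta^2/n)$\\
(g)&an entry of $\Qb_{SR}$ is below $-2\sqrt L$&$O(n^{-2})$
\end{tabular}
\end{center}
For (b) we count trees on six vertices containing the critical index. For (c) we sum over paths from $S$ to it. For (e) we use $M_{ij}+M_{lj}\sim N(2t,1)$, and for (f) we use $e^{-(t-1)^2}\le1/n$. All bounds tend to zero; in particular, $n\zeta^5\omega\le n^{-5\varepsilon}$. All seven events are decreasing. By~\ref{T:harris}, conditioning on $\Mb\in\COP_n$ does not increase their probabilities.

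Suppose that $\Mb$ is copositive and none of (a)--(g) occurs. Write $\Mb_{SS}$ as the Gram matrix of vectors $\vv_i$, $i\in S$. Each $j\in J$ has exactly one $i\in S$ with $M_{ij}<0$, by (e), and this $i$ is regular, by (d). Put $\vv_j=(M_{ij}/M_{ii})\vv_i$. By (g), $\|\vv_j\|^2=M_{ij}^2/M_{ii}\le1$. Also $\vv_i\T\vv_j=M_{ij}$, and for $l\in S\setminus\{i\}$, regularity and (e) give
\[
\vv_l\T\vv_j=M_{ij}M_{il}/M_{ii}\le|M_{ij}|\le M_{lj}.
\]
Set $\vv_j=\oo$ for $j\in R\setminus J$, and let $\Pb$ be the Gram matrix of all $n$ vectors. Then $\Mb-\Pb$ vanishes on $S\times S$ and is nonnegative on $S\times R$. On $R\times R$ it is entrywise at least the matrix $\hat\Mb$ obtained from $\Mb_{RR}$ by subtracting one from all entries in $J\times J$.

By (f), $\hat\Mb$ has the same negative off-diagonal entries as $\Mb_{RR}$. So it suffices to show that its block on each component of $\Gamma$ is SPN. A component without a critical index gives a diagonally dominant plus a nonnegative matrix. Any other component has at most five vertices and misses $J$, by (b) and (c). Its block is a principal submatrix of $\Mb$, hence copositive. It is SPN by $\COP_4=\SPN_4$, Lemma~\ref{lem:five} and (a).
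\end{proof}

\section{Failure of both relaxations above the threshold}\label{sec:above}

In this section, we find feasible points of the tighter relaxation whose value is below $\ell_n(\Qb)$. In the reduced form (D1B) of~\cite{BPQY}, $\nu_1(\Qb)$ is the minimum of $\du\Qb{\Wb^{\x\x}}$ subject to
\[
\Wb=\begin{pmatrix}1&\x\T&\uu\T\\ \x&\Wb^{\x\x}&\Wb^{\x\uu}\\ \uu&(\Wb^{\x\uu})\T&\Wb^{\uu\uu}\end{pmatrix}\succeq\Ob,\qquad
\begin{array}{l}
\e\T\x=\du\Eb{\Wb^{\x\x}}=1,\\
\e\T\uu=\rho,\quad\du\Eb{\Wb^{\uu\uu}}=\rho^2,\\
\diag(\Wb^{\uu\uu})=\uu,
\end{array}
\]
and to nonnegativity of the linearized product of any two of the forms $x_i$, $u_i-x_i$ and $1-u_i$.

\begin{lemma}\label{lem:lift}
Let $\Xb$ be doubly nonnegative and supported on $U\times U$, with $\du\Eb\Xb=1$. Then $\Xb=\Wb^{\x\x}$ for a feasible $\Wb$ in either of the following cases:
\begin{itemize}
\item[(i)] $|U|\le\rho$;
\item[(ii)] $|U|\le n-\rho$, and some integer $r\in[1,\rho]$ satisfies $rX_{ij}\le rX_{ii}=(\Xb\e)_i\le1/(2r)$ for all $i,j\in U$.
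\end{itemize}
\end{lemma}

\begin{proof}
In case (i), put $r=0$ and choose $V\supseteq U$ of size $\rho$. In case (ii), choose $V$ disjoint from $U$ of size $\rho-r$. For $\z$ supported on $U$, let $\Tb\z=(\e\T\z,\ \z,\ r\z+(\e\T\z)\mathbf 1_V)$. Then $\Wb=\Tb\Xb\Tb\T$ is positive semidefinite and satisfies the equations; for $i\in U$ in case (ii), the diagonal equation reads $r^2X_{ii}=r(\Xb\e)_i$.

Each of $x_i$, $u_i-x_i$ and $1-u_i$ becomes a linear form in $\z$ with nonnegative coefficients, except for $\e\T\z-rz_i$ with $i\in U$ in case (ii). The linearized product of this form with $z_j$ is $(\Xb\e)_j-rX_{ij}\ge0$. The product of two such forms is at least $1-r(\Xb\e)_i-r(\Xb\e)_j\ge0$.
\end{proof}

\subsection{A spectral obstruction}

The first construction resembles the eigenvalue bound for the Lov\'asz number of a random graph~\cite{Juh}.

\begin{lemma}\label{lem:spectral}
Fix $\varepsilon>0$ and $0<\delta<\frac12$, and let $n^{1/3}\le\rho<k\le(1-\varepsilon)n$. Under $\Pr_k$, w.h.p.\ $\nu_1(\Qb)<-(1-\delta)\sqrt L$.
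\end{lemma}

\begin{proof}
Put $t_1=(1-\delta)\sqrt L$. Let $\cK$ be the closed set of blocks $\Qb_{RR}$ such that $\du{\Qb_{RR}+t_1\Eb}\Xb\ge0$ for all $\Xb$ as in Lemma~\ref{lem:lift}(ii) with $U=R$. If $\nu_1(\Qb)\ge-t_1$, then $\Qb_{RR}\in\cK$. We bound the unconditioned probability of this event.

Let $N=|R|$, and let $\Ab$ be the adjacency matrix of the pairs in $R$ with $Q_{ij}<-(1-\delta/2)\sqrt L$. The expected degree is $d=n^{\delta-\delta^2/4+o(1)}$. W.h.p.\ all degrees are $(1+o(1))d$, all $Q_{ii}$ are at most $2\sqrt L$, and $\Ab\succeq-C\sqrt d\,\Ib$ by~\ref{T:graph}. Put
\[
r=\lfloor d^{1/3}\rfloor,\qquad \Yb=\Ab+\Diag(\Ab\e)/(r-1).
\]
The diagonal entries of $\Yb$ are $(1+o(1))d^{2/3}$, and its row sums are $rY_{ii}$. Thus $\Yb/\du\Eb\Yb$ satisfies the hypotheses of Lemma~\ref{lem:lift}(ii). Furthermore,
\[
-\du{\Qb_{RR}+t_1\Eb}\Yb\ge\Big(\frac\delta2-\frac3{r-1}\Big)\sqrt L\;\e\T\Ab\e\ge Nd,\qquad\|\Yb\|_F^2=O(Nd^{4/3}).
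\]
So w.h.p.\ the squared distance to $\cK$ is at least $cNd^{2/3}\ge2n^{1+\delta/2}$. By~\ref{T:dist} and~\eqref{transfer}, $\Pr_k(\Qb_{RR}\in\cK)\le\exp(O(nL)-n^{1+\delta/2})\to0$.
\end{proof}

\subsection{An obstruction of order six}

For larger $t$, we show that resampling one row can create an exceptional block while keeping the whole matrix copositive.

\begin{lemma}\label{lem:star}
Fix $0<\varepsilon\le0.01$, put $\delta=\min\{10^{-5},\varepsilon/40\}$, and let $2\le k\le n^{0.997}$. Under $\Pr_k$, the probability that
\begin{equation}\label{range}
(1-\delta)\sqrt L\le t\le\sqrt{(12/11-\varepsilon/2)L}
\end{equation}
and that $\Mb$ has no exceptional principal submatrix of order six tends to zero.
\end{lemma}

\begin{proof}
Adding a small positive multiple of $\Eb$ to the Horn matrix gives a strictly copositive exceptional matrix $\Hb$. Choose $\eta>0$ such that all matrices within distance $2\eta$ of $\Hb$ are exceptional. A five-element set $F\subseteq R$ is a \emph{Horn set} if $\|\Qb_{FF}-\Hb\|_F\le\eta$. An entry of $\Qb_{RR}$ is \emph{low} if it is below $-0.4t$. Consider the conditions:
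\begin{enumerate}[label=(G\arabic*)]
\item all entries of $\Qb$ outside $S\times S$ are at least $-2\sqrt L$;
\item the diagonal of $\Qb_{RR}$, and each of its rows, has at most $n^{0.95}$ low entries;
\item there are at least $c_0n^5$ Horn sets, where $c_0>0$ is a small constant.
\end{enumerate}
Given $\Qb_{SS}$ with~\eqref{range}, an entry is low with probability at most $n^{-0.07}$. Hence the increasing conditions (G1) and (G2) hold w.h.p., and by~\ref{T:harris} they still do after conditioning on copositivity. Each five-element set is a Horn set with constant probability. The bounded differences inequality, exposing one index at a time, shows that (G3) fails with probability at most $e^{-cn}$. By~\eqref{transfer}, (G3) holds w.h.p.\ under $\Pr_k$.

Fix $\Qb_{SS}$ with~\eqref{range}; all probabilities below are conditional on it. Let $\cA$ be the event that $\Mb$ is copositive, (G1)--(G3) hold, and no principal submatrix of order six is exceptional. It suffices to prove $\Pr(\cA)=o(h)$.

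\emph{Resampling a row.} Start from a matrix in $\cA$, fix $i\in R$, and resample row and column $i$. Write $a$ for the new value of $M_{ii}$ and $\bb$ for the rest of the new row of $\Mb$. Put $m=4\delta\sqrt L$. For a Horn set $F\not\ni i$, require
\begin{equation}\label{row}
m^2/t\le a\le m^2/t+1/L,\qquad -m\le b_j\le-m+1/L\quad(j\in F).
\end{equation}
This has probability at least $n^{-o(1)}\exp(-t^2/2-5(t+m)^2)$. Let $T=\{j\notin F\cup\{i\}:b_j\le7m\}$ and $V=F\cup T$. Require also that
\begin{equation}\label{rest}
b_j\ge-m/2\ \ (j\notin F),\qquad T\cap S=\emptyset,\qquad \Qb_{VV}\text{ has no low entry}.
\end{equation}
These conditions are independent of~\eqref{row} and hold w.h.p. For the first, $t+m/2\ge(1+\delta)\sqrt L$. For the others, indices join $T$ independently with probability at most $n^{-(1-29\delta)^2}\le n^{-0.999}$. By (G2), they fail with probability at most $(k+6n^{0.95})n^{-0.999}+n^{1.95}n^{-1.998}$.

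The events for different $F$ are disjoint, because $F=\{j:b_j<-m/2\}$. Also $(t+m)^2\le(12/11-\varepsilon/4)L$. By (G3), conditions~\eqref{row} and~\eqref{rest} hold for some $F$ with probability at least
\begin{equation}\label{success}
n^{5-o(1)}e^{-11(t+m)^2/2}\ge n^{\varepsilon-1}.
\end{equation}

\emph{The new matrix is copositive.} Assume~\eqref{row} and~\eqref{rest}, and put $\vv=(\bb_V)_-/\sqrt a$. On $F\times F$, the matrix $\Mb_{VV}-\vv\vv\T$ equals $\Qb_{FF}+O(1/L)$, which is exceptional. Its other entries are at least $0.6t-0.5t$. So it is copositive.

Let $O$ be the complement of $V\cup\{i\}$. Let $\y\ge\oo$ be supported on $V\cup O$, and put $q=\y_V\T\Mb_{VV}\y_V$. Then
\[
-\bb_V\T\y_V\le\sqrt{aq},\qquad q\ge0.6t\,\|\y_V\|_1^2 .
\]
The block on $V\cup O$ is unchanged, hence copositive. Together with (G1), this gives $\y\T\Mb\y\ge(q-4t\|\y_V\|_1\|\y_O\|_1)_+$. Using $\sqrt{(q-s)_+}\ge\sqrt q-s/\sqrt q$ for $q>0$ and $s\ge0$, we obtain
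\[
\sqrt{\y\T\Mb\y}\ge\sqrt q-6\sqrt t\,\|\y_O\|_1 ,
\]
which also holds if $q=0$. Since $6\sqrt{at}\le7m<b_j$ for $j\in O$,
\[
-\bb\T\y\le\sqrt{aq}-7m\|\y_O\|_1\le\sqrt{a\,\y\T\Mb\y}.
\]
Therefore $as^2+2s\,\bb\T\y+\y\T\Mb\y\ge0$ for all $s\ge0$, as required.

\emph{The block on $F\cup\{i\}$ is exceptional.} The nonnegative linear substitution $y_i=-\bb_F\T\y_F/a$ turns this block into $\Mb_{FF}-\vv_F\vv_F\T$, which is not SPN. Such substitutions preserve the SPN property, so the block is not SPN either.

\emph{Counting.} Let $\cB_i$ be the event that $\Mb$ is copositive, has an exceptional principal submatrix of order six, and every such submatrix involves $i$. Resampling preserves the Gaussian law, so~\eqref{success} gives $\Pr(\cB_i)\ge n^{\varepsilon-1}\Pr(\cA)$. A matrix belongs to at most six of the events $\cB_i$. Summing over $i\in R$ yields $(n-k)n^{\varepsilon-1}\Pr(\cA)\le6h$.
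\end{proof}

\subsection{Combining the two obstructions}

\begin{theorem}\label{thm:above}
Fix $\varepsilon>0$ and let $n^{5/11+\varepsilon}\le\rho\le(1-\varepsilon)n$. Conditionally on $\ell_\rho(\Qb)>\ell_n(\Qb)$, w.h.p.
\[
\mu(\Qb)\le\nu_2(\Qb)\le\nu_1(\Qb)<\ell_n(\Qb).
\]
If also $\rho\ge n^{0.997}$, then under the same conditioning w.h.p.\ $\ell_n(\Qb)-\nu_1(\Qb)\ge0.05\sqrt{\log n}$.
\end{theorem}

\begin{proof}
We may assume $\varepsilon\le0.01$. Take $\delta$ as in Lemma~\ref{lem:star}. By Theorem~\ref{thm:rate} and~\eqref{chain}, it suffices to compare $\nu_1(\Qb)$ with $\ell_n(\Qb)=-t$ under $\Pr_k$, for $\rho<k\le(1-\varepsilon/2)n$.

Suppose first that $k>n^{0.997}$. Lemmas~\ref{lem:face} and~\ref{lem:complete}(ii) give $\Pr(\cC)\ge W_ke^{-(0.81+o(1))kL}$. The upper bound of Lemma~\ref{lem:face} then shows that w.h.p.\ $t<0.94\sqrt L$. By Lemma~\ref{lem:spectral}, w.h.p.\ $\nu_1(\Qb)<-0.99\sqrt L$. This proves both claims in this range.

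Now let $k\le n^{0.997}$ and $t_0=\sqrt{(12/11-\varepsilon)L}$. On $\cN(t_0)$ we have $\zeta\le1$ and $n\omega\le n^{5/11+\varepsilon/2+o(1)}\le k$. Lemmas~\ref{lem:face} and~\ref{lem:complete}(i) give $\Pr(\cC)\ge W_ke^{-kt_0^2-o(kL)}$. By the upper bound of Lemma~\ref{lem:face}, w.h.p.\ $t$ satisfies the second inequality in~\eqref{range}.

If $t<(1-\delta)\sqrt L$, Lemma~\ref{lem:spectral} applies. Otherwise Lemma~\ref{lem:star} provides, outside an event of vanishing probability, an exceptional principal submatrix of $\Mb$ of order six. By duality, some doubly nonnegative $\Xb$ supported on it has $\du\Eb\Xb=1$ and $\du\Mb\Xb<0$. Lemma~\ref{lem:lift}(i) gives $\nu_1(\Qb)\le\du\Qb\Xb<-t$.
\end{proof}

\section{Discussion and outlook}\label{sec:end}

Measured by solid angle, exceptional matrices make up almost all of the copositive cone. They also govern nontrivial Gaussian instances for $n^{5/11+\varepsilon}\le\rho\le(1-\varepsilon)n$, which includes sparsity proportional to $n$. In that range, the inexact class of~\cite{BPQY} is the typical one, although unconditioned Gaussian instances almost always have an exact DNN relaxation.

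The results are asymptotic and make no prediction for the orders $25$ and $50$ tested in~\cite{BPQY}. The exponent $5/11$ is proved only for the standard Gaussian measure, and its derivation uses the ratio between the diagonal and off-diagonal variances. Theorem~\ref{thm:below} implies $\nu_2(\Qb)\ge\ell_n(\Qb)$, but does not decide whether either sparse bound equals $\ell_\rho(\Qb)$. The range $\rho=n-o(n)$ is also open. Finally, rejection sampling is impractical by Theorem~\ref{thm:rate}, so it would be useful to find an efficient sampler for the conditional law.

\end{document}
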